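# Asymptotically Efficient Learning with Individual Iterates: The Critical Dimension Is Four

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging the iterates of stochastic composite mirror descent (SCMD) gives the best possible asymptotic covariance, but the average is usually dense. Lei, Yang, Tang and Zhou proposed to use the average only as a guide for selecting an *individual* iterate, aiming at an error of the same order. We ask whether an individual iterate can match the average exactly, to first order. For smooth strongly convex problems with an optional $\ell_1$ penalty, the answer depends on the number $s$ of active coordinates of the solution. If $s\le3$, standard step sizes produce such an iterate. If $s=4$, no predetermined schedule does, but a simple feedback step size does. If $s\ge5$, even adaptive step sizes fail. The negative results cover all selection rules, all warm-started runs with steps at most $T^{-\beta}$, $\beta>1/2$, and all problems whose Hessian is not proportional to that of the mirror map. We also give a condition under which the selected iterate has the exact support, and determine the order of the best iterate for $s\ge4$.

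## 1 Introduction

Stochastic gradient descent (SGD) processes one example per iteration, which makes it a standard method for learning from large data sets. SCMD [4] extends it with a mirror map that reflects the geometry of the problem and a proximal step that sets coordinates exactly to zero.

The statistical theory of these methods rests on averaging. With step sizes $\eta_t\propto t^{-\alpha}$, $\alpha\in(1/2,1)$, the last iterate has squared error of order $T^{-\alpha}$. The average has squared error of order $T^{-1}$, with the optimal covariance on each individual problem [2, 18, 19]. This property is called *asymptotic efficiency*. However, averaging generally fills in the zeros that the proximal step creates.

To keep these zeros, Lei et al. [14] proposed a two-stage method. The first stage computes an average. The second continues the iteration and uses Bregman distances to this average to select one iterate. Their goal is the optimal order of convergence. Their design suggests a finer question: **can the selected iterate inherit the efficiency of the average?** Since one may choose among many iterates, the poor accuracy of a typical iterate does not rule this out.

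We answer this question. Let $s$ be the dimension of the problem or, under an $\ell_1$ penalty, the number of nonzero coordinates of the solution. Apart from one classical degenerate case, the existence of an efficient iterate is described by the following table.

| Step sizes | $s\le 3$ | $s=4$ | $s\ge5$ |
|---|---|---|---|
| predetermined | yes | no | no |
| adaptive | yes | yes | no |

The positive entries are achieved by a one-pass algorithm that needs no knowledge of the Hessian or the noise. The negative entries hold on each fixed problem, even if the step sizes and the selection rule know the data distribution.

Section 2 gives the algorithm and the idea behind the threshold. Section 3 states the results, Section 4 compares them with earlier work, and Section 5 concludes. All proofs are in the appendices.

## 2 Algorithms with Motivations

### 2.1 Background

Let $z_1,z_2,\ldots$ be independent copies of an example $z$, and let $\lambda\ge0$. We consider

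$$\min_{w\in\mathbb R^d}\ \phi(w)=F(w)+\lambda\|w\|_1,\qquad F(w)=\mathbb E[f(w,z)],\tag{2.1}$$

with minimizer $w^*$. A mirror map $\Psi$ induces the Bregman distance $D_\Psi(w,\tilde w)=\Psi(w)-\Psi(\tilde w)-\langle w-\tilde w,\nabla\Psi(\tilde w)\rangle$. SCMD is the iteration

$$w_{t+1}=\arg\min_w\ D_\Psi(w,w_t)+\eta_t\big(\langle w,\nabla f(w_t,z_t)\rangle+\lambda\|w\|_1\big).\tag{2.2}$$

We write $\|\cdot\|$ for the Euclidean norm. SGD is the case $\Psi=\frac12\|\cdot\|^2$, $\lambda=0$. Let $\mathcal F_t$ be generated by $z_1,\ldots,z_{t-1}$ and any independent randomization.

Let $S$ be the support of $w^*$ if $\lambda>0$, and $S=\{1,\ldots,d\}$ if $\lambda=0$. Put $s=|S|$ and

$$H=\nabla^2_{SS}F(w^*),\quad P=\nabla^2_{SS}\Psi(w^*),\quad \xi_t=\big(\nabla f(w^*,z_t)-\nabla F(w^*)\big)_S,\quad \Sigma=\mathbb E[\xi_t\xi_t^\top].$$

Extending vectors in $\mathbb R^S$ by zeros, define

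$$w_T^\circ=w^*-\frac1T\sum_{t<T}H^{-1}\xi_t .$$

We call an estimator $\hat w_T$ **efficient** if $\sqrt T(\hat w_T-w_T^\circ)\to0$ in probability. This is the first-order behavior of the empirical risk minimizer. Its limit covariance $H^{-1}\Sigma H^{-1}$ is locally minimax optimal [2, 3]. For regular estimators, the expansion is equivalent to attaining the optimal limit law [22, Chapter 25].

### 2.2 Algorithms

Algorithm 1 follows the two-stage design of [14], but returns the iterate nearest to the average.

> **Algorithm 1: SCMD with the nearest iterate**
>
> **Input:** $T\ge3$, $w_1$, $\mu>0$, $\alpha\in(1/2,1)$, and an option, *plain* or *feedback*.
>
> 1. Set $a=(\log T)^{1/3}$ and $n=\lceil T-T/(2\sqrt a)\rceil$.
> 2. For $t=1,\ldots,n-1$, apply (2.2) with $\eta_t=\mu t^{-\alpha}$.
> 3. Set $\bar w_n=\frac1n\sum_{t\le n}w_t$.
> 4. For $t=n,\ldots,T-1$, apply (2.2) with $\eta_t=\mu t^{-\alpha}$ (plain) or $\eta_t=\min\{aD_\Psi(\bar w_n,w_t),\,\mu T^{-\alpha}\}$ (feedback).
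> 5. Return $w_{T^*}$, where $T^*$ minimizes $D_\Psi(\bar w_n,w_t)$ over $n\le t\le T$.

The average and the minimizer can both be maintained online with $O(d)$ memory.

### 2.3 Motivation

The following heuristics explain the threshold. They are not used in the proofs.

With step size $\eta$, the active coordinates wander in a cloud of radius $\sqrt\eta$ and forget their past every $1/\eta$ steps. The run therefore makes about $T\eta$ attempts to come within $\epsilon/\sqrt T$ of the average. For $s\ge3$, Brownian hitting probabilities suggest that each attempt succeeds with probability $(\epsilon^2/(T\eta))^{(s-2)/2}$. The expected number of successes is then

$$\epsilon^{s-2}(T\eta)^{(4-s)/2},$$

which grows with $T\eta$ only when $s<4$.

To see the effect of adaptive steps, consider the model $dy=-\eta\,(y\,dt+dB)$ in $\mathbb R^s$. The precision $u=\|y\|^{-2}$ has drift

$$2\eta u-(s-4)(\eta u)^2 .$$

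For $s\ge5$ this is at most $1/(s-4)$ for every $\eta$, so $u$ is unlikely to reach $T/\epsilon^2$ in time $T$. For $s=4$ the quadratic term vanishes, and $\eta=a\|y\|^2$ gives the arbitrarily large drift $2a$. This suggests the feedback option.

The proofs must overcome two further difficulties. First, when $H$ and $\Sigma$ do not commute, the drift in dimension four can be negative in some directions. Second, the target $w_T^\circ$ is built from the same examples as the iterates, so the iterates might track it.

## 3 Asymptotic Efficiency

The problem is fixed and $T\to\infty$. We impose two assumptions throughout.

**Assumption 1.** $F$ and $\Psi$ are strongly convex, have Lipschitz gradients, and are $C^3$ near $w^*$. If $\lambda>0$, then $\Psi$ is a sum of functions of single coordinates. For some $L$ and all $z$, the map $\nabla f(\cdot,z)$ is $L$-Lipschitz and $\|\nabla f(w^*,z)\|\le L$.

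**Assumption 2.** We have $s\ge1$, $\Sigma\succ0$, and $|\partial_iF(w^*)|<\lambda$ for all $i\notin S$.

Examples include nondegenerate instances of least squares, the lasso and elastic-net logistic regression with bounded data.

### 3.1 Dimension at most four

Our first theorem gives the positive entries of the table. The ambient dimension $d$ is arbitrary.

**Theorem 1.** *The output of Algorithm 1 is efficient if $s\le3$ and either option is used, or if $s=4$ and the feedback option is used.*

A small change in the selection rule also recovers the support. Let $\|w\|_0$ be the number of nonzero coordinates of $w$.

**Theorem 2.** *In the setting of Theorem 1, suppose that $\lambda>0$ and*

$$\mathbb P\big(|\partial_if(w^*,z)|<\lambda\ \text{ for all } i\notin S\big)>0.$$

*Let $T^*$ instead minimize $T\,D_\Psi(\bar w_n,w_t)+\|w_t\|_0$ over $n\le t\le T$. Then $w_{T^*}$ is efficient, and its support equals $S$ with probability tending to one. Moreover, $T(\phi(w_{T^*})-\phi(w^*))$ converges in law to $\frac12\xi^\top H^{-1}\xi$, where $\xi\sim N(0,\Sigma)$.*

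### 3.2 Dimension at least four

For the negative results we allow a much larger class of methods. A sequence of runs, one for each $T$, is **admissible** if there are $\beta\in(1/2,1)$ and deterministic times $n_0\le T/2$ such that:

- $w_{n_0}$ is any $\mathcal F_{n_0}$-measurable point with $\mathbb P(\|w_{n_0}-w^*\|^2\le T^{-\beta})\to1$;
- for $n_0\le t<T$, the run follows (2.2) with $\mathcal F_t$-measurable step sizes $\eta_t\in[0,T^{-\beta}]$.

The steps are **predetermined** if they are all $\mathcal F_{n_0}$-measurable. In either case they may depend on $T$ and on the data distribution, and they need not be monotone. Both options of Algorithm 1 are admissible.

**Theorem 3.** *Suppose that $H$ is not a multiple of $P$. Consider admissible runs, and assume that $s\ge5$, or that $s=4$ and the steps are predetermined. Then*

$$\lim_{\epsilon\to0}\ \limsup_{T\to\infty}\ \mathbb P\Big(\min_{n_0\le t\le T}\|w_t-w_T^\circ\|\le\frac{\epsilon}{\sqrt T}\Big)=0 .$$

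*In particular, no rule that selects one of $w_{n_0},\ldots,w_T$ is efficient.*

**Remark 1.** The condition on $H$ is necessary. If $H=hP$ and $\eta_t=1/(ht)$, the linearized iteration (A.5) becomes $tx_{t+1}=(t-1)x_t-H^{-1}\xi_t$. Starting from an efficient estimator at $n_0=\lfloor T/2\rfloor$, the last iterate is then efficient by Lemma A.4. This is the classical optimal scalar gain [20].

Our last theorem quantifies the loss under standard step sizes, even for an oracle that knows $w^*$.

**Theorem 4.** *Let $s\ge4$ and $\eta_t=\mu t^{-\alpha}$ with $\alpha\in(1/2,1)$. Define $R_T$ by*

$$R_T^2=T^{-1+(1-\alpha)\frac{s-4}{s-2}} .$$

*There is a constant $C$ such that, for every $K\ge1$,*

$$\liminf_{T\to\infty}\ \mathbb P\Big(K^{-1}R_T\le\min_{T/2\le t\le T}\|w_t-w^*\|\le KR_T\Big)\ge1-CK^{2-s}.$$

Thus for $s=4$ the best iterate has squared error of order $T^{-1}$ for every $\alpha$. For $s\ge5$ it is worse than the average by a power of $T$.

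## 4 Discussions

The efficiency of averaging is due to Ruppert [19] and Polyak and Juditsky [18]. Duchi and Ruan [3] and Davis, Drusvyatskiy and Jiang [2] developed the theory for constrained and nonsmooth problems. Our Lemma A.2 is a version of these results for (2.2), included for completeness.

Whether averaging is needed [21] has mostly been studied for the last iterate and up to constant factors. For nonsmooth problems, standard steps lose a logarithm [1, 8]. A schedule that knows the horizon removes it [9], while anytime schedules cannot be optimal [11]. For quadratics, step decay [7] and Eigencurve [15] bring the last iterate within a logarithmic factor of averaging, or within a constant factor for favorable spectra. Classical limit theory [20] gives the covariance of the last iterate for specific schedules. Our results concern the exact first-order term and allow any iterate to be selected. Theorem 1 shows that this freedom changes the answer, and Theorem 3 shows where it stops helping.

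From [14] we take the two-stage design and the one-step inequality. We do not use its convergence theorems. Sparse outputs can also be obtained in any dimension by other methods, such as dual averaging [13]. Our theorems concern the iterates of (2.2) itself.

The proofs use the Lyapunov method for recurrence and transience [12]; see [16] for walks with adaptively chosen step distributions. The angular corrector in Lemma B.2 adapts Khasminskii's averaging over the sphere [10]. The feedback step resembles Polyak's step size [17] in being proportional to a measure of error, but its multiplier tends to infinity. Galatolo and Chrétien [6] study hitting times of small targets for SGD as a random dynamical system. In our setting the steps vanish, they may be controlled, and the target depends on the data. We know of no earlier result identifying a dimension threshold for the efficiency of individual iterates.

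## 5 Conclusion

An individual SCMD iterate can be as accurate as the average, to first order, when at most four coordinates are active. Adaptive step sizes gain exactly one dimension over predetermined ones. Beyond that, no selection rule can replace averaging unless the mirror map already matches the Hessian. Our results are asymptotic, and we make no claim about moderate sample sizes. Step sizes of order $T^{-1/2}$ or larger are not covered.

# Supplementary Material

## A Reduction to a Linear Recursion

This section reduces SCMD to a linear recursion in $\mathbb R^s$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the problem and on $\mu,\alpha,\beta,w_1$. The horizon $T$ is always large, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Put

$$D_t=D_\Psi(w^*,w_t),\qquad \mathcal E_t=\phi(w_t)-\phi(w^*),\qquad v_t=\nabla\Psi(w_t)-\nabla\Psi(w^*).$$

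The Bregman distance is comparable to the squared Euclidean distance. Strong convexity and Assumption 2 give

$$\mathcal E_t\ge c\big(D_t+\|(w_t)_{S^c}\|\big).\tag{A.1}$$

The optimality condition of (2.2) is

$$v_{t+1}=v_t-\eta_t\big(\nabla f(w_t,z_t)+\pi_{t+1}\big),\qquad \pi_{t+1}\in\lambda\,\partial\|w_{t+1}\|_1 .\tag{A.2}$$

**Lemma A.1.** *There are martingale differences $b_t,e_t'$ and vectors $e_t$ such that*

$$D_{t+1}\le D_t-\eta_t\mathcal E_t+\eta_tb_t+C\eta_t^2(1+D_t),\tag{A.3}$$

$$(v_t-v_{t+1})_S=\eta_t\big(H(w_t-w^*)_S+\xi_t+e_t+e_t'\big),\tag{A.4}$$

*where $|b_t|\le C(\sqrt{D_t}+D_t)$, $\|e_t'\|\le C\sqrt{D_t}$ and $\|e_t\|\le C(D_t+D_{t+1}+\|(w_t)_{S^c}\|)$.*

*Proof.* As in [14, Lemma A.1], the three-point identity and (A.2) give

$$D_{t+1}-D_t\le\eta_t\big(\langle w^*-w_{t+1},\nabla f(w_t,z_t)\rangle+\lambda\|w^*\|_1-\lambda\|w_{t+1}\|_1\big).$$

By (A.2), $\|w_{t+1}-w_t\|\le C\eta_t(1+\sqrt{D_t})$. Replacing $w_{t+1}$ by $w_t$ on the right therefore costs at most $C\eta_t^2(1+D_t)$. Convexity of $F$ yields (A.3) with $b_t=\langle w^*-w_t,\nabla f(w_t,z_t)-\nabla F(w_t)\rangle$.

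For (A.4), take $e_t'=(\nabla f(w_t,z_t)-\nabla F(w_t))_S-\xi_t$ and

$$e_t=\big[(\nabla F(w_t)-\nabla F(w^*))_S-H(w_t-w^*)_S\big]+(\nabla F(w^*)+\pi_{t+1})_S .$$

The bracket is $O(D_t+\|(w_t)_{S^c}\|)$ by Assumption 1. The last term is bounded and vanishes when $w_{t+1}$ is near $w^*$, so it is $O(D_{t+1})$. ∎

**Lemma A.2.** *If $\eta_t=\mu t^{-\alpha}$, then $\mathbb ED_n=O(n^{-\alpha})$, $\mathbb E\|(\bar w_n)_{S^c}\|=O(n^{-\alpha})$, and $\sqrt n(\bar w_n-w_n^\circ)\to0$ in probability.*

*Proof.* By (A.1) and (A.3), $\mathbb ED_{t+1}\le(1-c\eta_t)\mathbb ED_t+C\eta_t^2$ for large $t$. The first claim follows by induction. Dividing (A.3) by $\eta_t$ and summing by parts gives $\sum_{t\le n}\mathbb E\mathcal E_t=O(n^{1-\alpha})$. With (A.1), this proves the second claim.

Now divide (A.4) by $\eta_t$ and sum over $t\le n$. By summation by parts, the left side has expected norm $O(n^{\alpha/2})$. Also $\mathbb E\|\sum e_t\|=O(n^{1-\alpha})$ and $\mathbb E\|\sum e_t'\|^2=O(n^{1-\alpha})$. These three sums are $o(\sqrt n)$ in probability, which proves the last claim. ∎

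By Markov's inequality, the steps $\mu t^{-\alpha}$ and both options of Algorithm 1 are admissible with $n_0=\lceil T/4\rceil$ and any $\beta\in(1/2,\alpha)$. We use these values for them. For a general admissible run, put

$$\bar\eta=T^{-\beta},\qquad \delta=\bar\eta\log^2T,\qquad \iota=\sqrt T\,\delta .$$

Note that $\iota\to0$ at a polynomial rate.

**Lemma A.3.** *Let $\kappa>0$, $\ell\in\mathbb R$, and let $\tau\le T$ be a stopping time. Suppose that for $n_0\le t<\tau$,*

$$Y_{t+1}\le\max\{\ell,\ Y_t+\eta_t(b_t-\kappa)\},$$

*where $b_t$ are martingale differences with $|b_t|\le B$. With probability at least $1-1/T$, for all $n_0\le t\le\tau$,*

$$Y_t\le\max\Big\{\ell,\ Y_{n_0}-\frac\kappa2\sum_{j=n_0}^{t-1}\eta_j\Big\}+\frac{3B^2\bar\eta\log T}{\kappa}.$$

*Proof.* Set $b_j=0$ for $j\ge\tau$, and let $x=\kappa/(B^2\bar\eta)$. Hoeffding's lemma gives $\mathbb E_j\exp(x\eta_j(b_j-\kappa/2))\le1$. By a union bound, with probability at least $1-1/T$ all sums $\sum_{j=k}^{t-1}\eta_j(b_j-\kappa/2)$ are at most $3x^{-1}\log T$. Unrolling the recursion completes the proof. ∎

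Define the linearized iterates, with the same steps and examples, by

$$x_{n_0}=(w_{n_0}-w^*)_S,\qquad x_{t+1}=x_t-\eta_tP^{-1}(Hx_t+\xi_t).\tag{A.5}$$

**Lemma A.4.** *For admissible runs, with probability tending to one, the following hold for all $n_0\le t\le T$:*

(i) $D_t\le2\delta$;

(ii) $\|(w_t)_{S^c}\|\le C\big(\sqrt\delta-c\sum_{j=n_0}^{t-1}\eta_j\big)_++C\bar\eta\log T$;

(iii) $\|(w_t-w^*)_S-x_t\|\le C\delta$.

*Proof.* We work on the event $\|w_{n_0}-w^*\|^2\le\bar\eta$.

(i) Stop when $D_t$ first exceeds $2\delta$. By (A.1) and (A.3), Lemma A.3 applies to $Y_t=\max\{D_t,\delta\}$ with $\ell=\delta$, $\kappa=c\delta$ and $B=C\sqrt\delta$. It gives $Y_t\le\delta+C\bar\eta\log T\le2\delta$, so the stopping does not occur.

(ii) Stop when (i) first fails. For $i\notin S$, the coordinate $v_t(i)$ has the sign of $w_t(i)$ and comparable size. By (A.2),

$$\pm v_{t+1}(i)\le\max\big\{0,\ \pm v_t(i)-\eta_t\big(\lambda\pm\partial_if(w_t,z_t)\big)\big\}.$$

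Since $\lambda\pm\partial_iF(w_t)\ge c$, Lemma A.3 applies with $\ell=0$, $\kappa=c$ and $B=C$.

(iii) Stop when (i) or (ii) first fails. Either $S^c$ is empty or $\Psi$ is separable, so $P^{-1}(v_t)_S=(w_t-w^*)_S+O(\delta)$. Let $d_t=P^{-1}(v_t)_S-x_t$. By (A.4),

$$d_{t+1}=(I-\eta_tP^{-1}H)d_t+\eta_t\big(e_t^{(1)}+e_t^{(2)}-P^{-1}e_t'\big),\qquad d_{n_0}=O(\delta),$$

where $\|e_t^{(1)}\|\le C\delta$ and $\|e_t^{(2)}\|\le C(\sqrt\delta-c\sum_{j=n_0}^{t-1}\eta_j)_+$.

The matrix $P^{-1}H$ is diagonalizable with positive eigenvalues, so we may argue coordinatewise in an eigenbasis. By linearity, the terms $e_t^{(2)}$ contribute at most $C\sum_t\eta_t\|e_t^{(2)}\|\le C\delta$. For a coordinate $\tilde d_t$ of the remainder, apply Lemma A.3 to $\max\{\pm\tilde d_t,\ell\}$ with $\ell$ a large multiple of $\delta$, $\kappa=\delta$ and $B=C\sqrt\delta$. This gives $|\tilde d_t|\le C\delta$. ∎

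**Rescaling.** We write $|\cdot|$ for the Euclidean norm on $\mathbb R^s$. Define

$$X_t=\sqrt T\,\Sigma^{-1/2}Px_t,\qquad \zeta_t=\Sigma^{-1/2}\xi_t,\qquad g_t=T\eta_t,\qquad \gamma_t=g_t^2/T,$$

$$\tilde H=\Sigma^{-1/2}H\Sigma^{-1/2},\qquad N=\Sigma^{1/2}P^{-1}\Sigma^{1/2},\qquad A=\tilde HN,\qquad q(y)=\tfrac12y^\top Ny .$$

The $\zeta_t$ are bounded, independent and centered, with identity covariance, and

$$X_{t+1}=X_t-\frac{g_t}TAX_t-\frac{g_t}{\sqrt T}\zeta_t .\tag{A.6}$$

In these coordinates $w_T^\circ$ corresponds to $m_T$, where $m_t=-T^{-1/2}A^{-1}\sum_{j<t}\zeta_j$.

Let $\nu$ be the first $t\ge n_0$ with $|X_t|>T^{1/4}$, or $T$ if there is none. Lemma A.4 gives $\mathbb P(\nu=T)\to1$. Before $\nu$, each step of (A.6) has length at most $C\sqrt{\gamma_t}\le C\iota$.

Given a center $\theta$, put $y_t=X_t-\theta$ and define

$$\mathcal D_gU(y)=T\,\mathbb E\Big[U\Big(y-\frac gTA(y+\theta)-\frac g{\sqrt T}\zeta_1\Big)-U(y)\Big],$$

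$$\mathcal L_gU(y)=\frac{g^2}2\Delta U(y)-g\langle A(y+\theta),\nabla U(y)\rangle .$$

We use these operators only for $|y+\theta|\le T^{1/4}$ and $0\le g\le T\bar\eta$. In this range Taylor's formula gives

$$|\mathcal D_gU(y)-\mathcal L_gU(y)|\le C\iota g^2\sup_{|y'-y|\le C\iota}\big(\|\nabla^2U(y')\|+\|\nabla^3U(y')\|\big).\tag{A.7}$$

Finally, we write $r=|y|$ and $G=\mu T^{1-\alpha}$.

**Lemma A.5.** *Let $\sigma\ge n_0$ be a stopping time, and suppose that $\eta_\sigma,\ldots,\eta_{t-1}$ are $\mathcal F_\sigma$-measurable. Define $\Gamma_\sigma=0$ and $\Gamma_{j+1}=(1-2\|A\|\eta_j)\Gamma_j+\gamma_j$. For each $\ell_0>0$, all $T\ge T_0(\ell_0)$ and all $\ell\ge\ell_0$,*

$$\sup_x\mathbb P(|X_t-x|\le\ell\mid\mathcal F_\sigma)\le C(\ell^2/\Gamma_t)^{s/2}.$$

*If these steps are $\mu j^{-\alpha}$ and $\sigma=\lceil T/4\rceil$, then $\Gamma_t\ge cG$ for $t\ge T/2$.*

*Proof.* Given $\mathcal F_\sigma$, the vector $X_t$ is a constant plus $\sum_jB_j\zeta_j$. Since $A$ is diagonalizable with positive eigenvalues, $\|B_j\|\le C\iota$. Induction in (A.6) gives $\sum_jB_jB_j^\top\succeq\Gamma_tI$.

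For small $|u|$ we have $|\mathbb Ee^{i\langle u,\zeta_1\rangle}|\le e^{-|u|^2/4}$. Hence the characteristic function of $X_t$ has modulus at most $e^{-\Gamma_t|u|^2/4}$ for $|u|\le1/\ell$. The first claim now follows from Esseen's inequality [5], valid for every random vector $Z\in\mathbb R^s$:

$$\sup_x\mathbb P(|Z-x|\le\ell)\le C_s\,\ell^s\int_{|u|\le1/\ell}|\mathbb Ee^{i\langle u,Z\rangle}|\,du .$$

The second claim follows from $\gamma_j\ge G\eta_j$ and $\sum_{T/4\le j<T/2}\eta_j\to\infty$. ∎

## B Proofs for Dimension at Most Four

We construct functions that are bounded above outside a small ball and have a large positive drift there. The iterates must then enter the ball quickly. Fix $\rho,M>0$ and a center with $|\theta|\le M$. In this section constants may also depend on $\rho$ and $M$.

**Lemma B.1.** *Let $s\ge1$, $c_0>0$, $1\le p\le s+1$ and $p+2-s\ge1/\log T$. There is a function $U_p$ with $-CG^{-1-p/2}r^2\le U_p(y)\le r^{-p}$ such that*

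$$\mathcal D_gU_p(y)\ge cg^2\big((p+2-s)r^{-p-2}+G^{-1-p/2}\big)\tag{B.1}$$

*whenever $r\ge\rho$ and $G\le g\le2G$. If $p+2-s\ge1/2$, then (B.1) also holds for $r\ge\rho$ and $c_0ar^2\le g\le G$. The constants do not depend on $p$.*

*Proof.* In both cases $g\ge1$. Since $\langle Ay,Ny\rangle=y^\top N\tilde HNy\ge cr^2$, we have

$$\mathcal L_gq\le C_2g^2-c_2gr^2 .$$

Choose $R\ge1$ with $c_2R^2\ge2C_2+2$. If $r\ge R\sqrt G$, only the case $G\le g\le2G$ can occur, and then $\mathcal L_gq\le-g^2$.

For $r\ge\rho$ we have $|A(y+\theta)|\le C_1r$. Take $k\ge\max\{3,16R^2C_1\}$ and set

$$\Phi(x)=\Big(1-\frac x{2R\sqrt G}\Big)_+^k,\qquad u(y)=\int_r^\infty x^{-p-1}\Phi(x)\,dx .$$

Since $|\Phi'|\ge k\Phi/(2R\sqrt G)$, direct differentiation gives

$$\mathcal L_gu\ge g^2r^{-p-2}\Phi(r)\Big[\frac{p+2-s}2+\frac{kr}{4R\sqrt G}-\frac{C_1r^2}g\Big].$$

Where $\Phi(r)>0$, the negative term is at most half the second term if $g\ge G$. In the other case it is $O(1/a)$, hence at most half the first term. Thus $\mathcal L_gu\ge0$. For $r\le R\sqrt G$ we have $\Phi(r)\ge2^{-k}$, and so

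$$\mathcal L_gu\ge c_3g^2\big((p+2-s)r^{-p-2}+G^{-1-p/2}\big).$$

Let $U_p=u-\frac{c_3}{2C_2}G^{-1-p/2}q$. The bounds above give (B.1) for $\mathcal L_g$ in both regions $r\le R\sqrt G$ and $r\ge R\sqrt G$. Since $\|\nabla^ju\|\le Cr^{-p-j}$ for $j\le3$, the error in (A.7) is at most $C\iota g^2(r^{-p-2}+G^{-1-p/2})$. It is negligible because $\iota\log T\to0$. ∎

**Lemma B.2.** *Let $s\le4$. There is a function $U$ with $-CG^{-7/4}r^2\le U(y)\le C$ for $r\ge\rho/2$, such that $\mathcal D_gU(y)\ge ca$ whenever $r\ge\rho$ and*

$$g=\min\{(1+\epsilon')\,a\,q(y),\ G\},\qquad |\epsilon'|\le1/a .\tag{B.2}$$

*If $s\le3$, the same bound holds for $G\le g\le2G$.*

*Proof.* Condition (B.2) implies that $g=G$ or $c_0ar^2\le g\le G$, for a constant $c_0$.

For $s\le3$ take $U=U_{3/2}$. By (B.1), its drift is at least $cG^{1/4}$ if $g\ge G$, and at least $ca^2\rho^{1/2}$ otherwise.

Let $s=4$. Set $r_1=c_4\sqrt{G/a}$, with $c_4$ so small that $aq(y)\le G/2$ for $r\le5r_1$. By (B.1),

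$$\mathcal D_gU_3\ge cG^{-1/2}\quad(r\ge\rho),\qquad\mathcal D_gU_3\ge ca^2/r\quad(\rho\le r\le5r_1).\tag{B.3}$$

We build one function for the inner region, one for the outer region, and then join them.

*Inner region.* On the unit sphere let $b(\omega)=2\langle A\omega,\omega\rangle/q(\omega)$. Its spherical mean is $\bar b=2\operatorname{tr}(\tilde HN\Omega)$, where $\Omega$ is the mean of $\omega\omega^\top/q(\omega)$. By symmetry, $\Omega$ is diagonal with positive entries in an orthonormal eigenbasis of $N$. Hence $N\Omega\succ0$ and $\bar b>0$.

Since $\bar b-b$ is smooth with mean zero, there is a smooth $\chi$ on the sphere with $\frac12\Delta_{\mathbb S}\chi=\bar b-b$. Here $\Delta_{\mathbb S}$ is the spherical Laplacian. Put $\varepsilon=a^{-2}$, $p=2-\varepsilon$, $\omega=y/r$ and

$$V_1(y)=r^{-p}\big(1+\chi(\omega)/a\big).$$

In $\mathbb R^4$ we have $\Delta r^{-p}=-p\varepsilon r^{-p-2}$. Therefore

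$$\Delta V_1=r^{-p-2}\big(a^{-1}\Delta_{\mathbb S}\chi+O(a^{-2})\big),\qquad\nabla V_1=-r^{-p-1}\big(2\omega+O(1/a)\big).$$

For $\rho\le r\le5r_1$, (B.2) gives $g=(1+\epsilon')ar^2q(\omega)$. Using (A.7) and $\iota=o(a^{-2})$,

$$\mathcal D_gV_1=\frac{g^2r^{-p-2}}a\Big[\tfrac12\Delta_{\mathbb S}\chi+b+O\Big(\frac1a+\frac1r\Big)\Big]\ge ar^\varepsilon\Big(c-\frac Cr\Big).$$

Now $r^\varepsilon\ge1/2$ for $r\ge\rho$, and $r^\varepsilon\le2$ on any fixed bounded set. After changing constants,

$$\mathcal D_gV_1\ge ca-Ca/r\qquad(\rho\le r\le5r_1).\tag{B.4}$$

*Outer region.* We have $|U_3|\le Cr_1^{-3}$ for $r_1/2\le r\le5r_1$. Choose $c_5$ with $c_5r_1^3|U_3|\le1/8$ there, and set

$$V_2=r_1^{-p}\big(\tfrac14+c_5r_1^3U_3\big).$$

Since $\varepsilon\log r_1\ge ca^{-2}\log T=ca$, the first bound in (B.3) gives

$$\mathcal D_gV_2\ge cr_1^{1+\varepsilon}G^{-1/2}\ge ca^{-1/2}e^{ca}\ge a\qquad(r\ge\rho).\tag{B.5}$$

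*Joining.* For large $T$, we have $V_1>V_2$ when $|r-r_1|\le1$, and $V_1<V_2$ when $|r-4r_1|\le1$. Define $V=V_1$ for $r\le r_1$, $V=\max\{V_1,V_2\}$ for $r_1\le r\le4r_1$, and $V=V_2$ for $r\ge4r_1$.

For each $y$ there is an index $i$ such that $V(y)=V_i(y)$ and $V\ge V_i$ within distance one of $y$. Moreover, $i=1$ only if $r\le4r_1$. Steps have length $o(1)$, so $\mathcal D_gV(y)\ge\mathcal D_gV_i(y)$.

Take $U=V+U_3$. The second bound in (B.3) absorbs the negative term in (B.4). Together with (B.5), this gives $\mathcal D_gU\ge ca$. The bounds on $U$ follow from those on $U_3$ and from $r_1^{1+\varepsilon}\le G^{3/4}$. ∎

**Proof of Theorem 1.** Since $n/T\to1$, Lemma A.2 gives $\sqrt T(\bar w_n-w_T^\circ)\to0$ in probability. It therefore suffices to show that $TD_\Psi(\bar w_n,w_{T^*})\to0$ in probability.

Let $\theta=\sqrt T\,\Sigma^{-1/2}P(\bar w_n-w^*)_S$, which is bounded in probability. Fix $\rho,M$. We work on the $\mathcal F_n$-measurable event where

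$$|\theta|\le M,\qquad\|(\bar w_n)_{S^c}\|\le\delta,\qquad|y_n|^2\le G^{7/4}.$$

By Lemmas A.2 and A.4, its probability is at least $\mathbb P(|\theta|\le M)-o(1)$.

Let $\tau$ be the first $t\ge n$ at which $|y_t|\le\rho$, or a bound of Lemma A.4 fails, or $t=T$. For $t\ge T/2$, bound (ii) of that lemma reads $\|(w_t)_{S^c}\|\le C\bar\eta\log T$. A Taylor expansion of $\Psi$ then gives

$$TD_\Psi(\bar w_n,w_t)=q(y_t)\big(1+O(\iota+\sqrt\delta)\big)\qquad(n\le t<\tau).$$

Hence the feedback steps satisfy (B.2). The plain steps satisfy $G\le g_t\le2G$.

For any function $U$ with $\mathcal D_{g_t}U(y_t)\ge\Lambda>0$ before $\tau$, optional stopping gives, on $\{\tau>n\}$,

$$\mathbb E_n[\tau-n]\le\frac T\Lambda\Big(\sup_{|y|\ge\rho/2}U(y)-U(y_n)\Big).\tag{B.6}$$

With the function of Lemma B.2, the right side is at most $CT/a=o(T-n)$. Thus, with probability at least $\mathbb P(|\theta|\le M)-o(1)$, we have $\tau\le(n+T)/2$, $|y_\tau|\le\rho$ and

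$$TD_\Psi(\bar w_n,w_{T^*})\le TD_\Psi(\bar w_n,w_\tau)\le\|N\|\rho^2 .$$

Let $M\to\infty$ and $\rho\to0$. ∎

**Proof of Theorem 2.** Keep the notation of the previous proof, and take $2\|N\|\rho^2<1$. Lemma A.5 gives $\mathbb P(|X_n|\le M+\rho)\to0$. We may therefore also assume that $\tau>n$, so $|y_\tau|=\rho-O(\iota)$ and $\eta_\tau\ge c/T$.

Let $J=\lfloor\delta/\eta_\tau\rfloor=o(\sqrt T)$. We have $\|w_\tau-\bar w_n\|\ge cT^{-1/2}$ and $\delta=o(T^{-1/2})$. Hence, by induction, all $\tau\le t\le\tau+J$ satisfy

$$\eta_\tau/2\le\eta_t\le2\eta_\tau,\qquad\|w_t-w_\tau\|\le C\delta,\qquad TD_\Psi(\bar w_n,w_t)\le2\|N\|\rho^2 .$$

We show that one of these iterates vanishes outside $S$. Let $W_t=\|(v_t)_{S^c}\|$, so that $W_\tau\le C\bar\eta\log T$. For $i\notin S$, (A.2) is a soft-thresholding step:

$$|v_{t+1}(i)|=\big(|v_t(i)-\eta_t\partial_if(w_t,z_t)|-\eta_t\lambda\big)_+ .$$

Squaring and using Assumption 2 gives $\mathbb E_tW_{t+1}^2\le W_t^2-c\eta_tW_t+C\eta_t^2$. By Jensen's inequality, there is a constant $K$ such that $\mathbb E_tW_{t+1}\le W_t-c\eta_\tau$ whenever $W_t>K\eta_\tau$.

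By hypothesis, with probability bounded below an example reduces every $|v_t(i)|$, $i\notin S$, by $c\eta_t$ or to zero. From the set $\{W\le K\eta_\tau\}$, a bounded number of steps therefore leads to $W=0$ with probability bounded below. After a failed attempt, $W\le C\eta_\tau$, and the expected time to return to the set is bounded.

It follows that the expected time to reach $W=0$, truncated at $J$, is at most $C(1+W_\tau/\eta_\tau)=O(J/\log T)$. By Markov's inequality, with conditional probability tending to one some iterate has score at most $s+2\|N\|\rho^2$.

By Lemma A.4(i), the support of every candidate contains $S$. Hence the minimizer has support $S$ and satisfies $TD_\Psi(\bar w_n,w_{T^*})\le2\|N\|\rho^2$. Efficiency follows as before. Finally, for $w$ near $w^*$ with support $S$,

$$\phi(w)-\phi(w^*)=\tfrac12(w-w^*)_S^\top H(w-w^*)_S+O(\|w-w^*\|^3).$$

The central limit theorem gives the stated law. ∎

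## C Proofs for Dimension at Least Four

We first bound the probability of hitting a fixed ball, and then treat the moving target. Constants $C_M$ may depend on $M$ but not on any radius.

**Lemma C.1.** *Let $\sigma\ge n_0$ be a stopping time. Let $\theta$, $\ell\ge\ell_0>0$ and the times $\sigma\le t'\le t''\le T$ be $\mathcal F_\sigma$-measurable. For $T\ge T_0(\ell_0)$, conditionally on $\mathcal F_\sigma$,*

$$\mathbb P\Big(\min_{t'\le t\le t''\wedge\nu}|y_t|\le\frac\ell2\Big)\le\mathbb P(|y_{t'}|<\ell)+C\sum_{t=t'}^{t''-1}\Big(\frac{\gamma_t}{\ell^2}+\eta_t\frac{|\theta|+\ell}\ell\Big)\mathbb P(|y_t|\le2\ell).$$

*Proof.* Take a smooth $\psi:\mathbb R^s\to[0,1]$ equal to $1$ for $|y|\le1/2$ and to $0$ for $|y|\ge1$. Before $\nu$, the process $\psi(y_t/\ell)$ can change only when $|y_t|\le2\ell$. In that case Taylor's formula bounds its conditional mean increment by $C$ times the bracket. Apply optional stopping at the hitting time. ∎

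**Lemma C.2.** *Suppose that $s\ge5$, or that $s=4$ and the steps are predetermined. Fix $M\ge1$ and $\rho_0>0$. Let $\sigma\ge n_0$ be a stopping time, and let $\theta,\rho$ be $\mathcal F_\sigma$-measurable with $|\theta|\le M$ and $\rho\ge\rho_0$. For $T\ge T_0(M,\rho_0)$,*

$$\mathbb P\Big(\min_{\sigma\le t\le\nu}|X_t-\theta|\le\rho\ \Big|\ \mathcal F_\sigma\Big)\le C_M\sqrt{\rho/r_0},\qquad r_0=\min\{1,|X_\sigma-\theta|\}.$$

*Proof.* Condition on $\mathcal F_\sigma$. We may assume that $\rho/r_0$ is below a small constant.

*The case $s\ge5$.* Let $U=r^{-2}$, so that $\Delta U=-2(s-4)r^{-4}$. By (A.7), for $r\ge\rho$ and every allowed $g$,

$$\mathcal D_gU\le-\frac{g^2}{2r^4}+2\|A\|\frac g{r^2}\Big(1+\frac Mr\Big)\le2\|A\|^2\Big(1+\frac Mr\Big)^2\le C_M(1+U).$$

Hence $(1+C_M/T)^{-t}(1+U(y_t))$ is a supermartingale up to the hitting time or $\nu$. The hitting probability is at most $2e^{C_M}\rho^2/r_0^2$.

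*The case $s=4$.* Put $\Gamma_*=\rho r_0$. Let $t'$ be the first $t$ with $\sum_{j=\sigma}^{t-1}\gamma_j\ge\Gamma_*$, or $T$ if there is none. Then

$$\sum_{j=\sigma}^{t'-1}\gamma_j\le2\Gamma_*,\qquad\sum_{j=\sigma}^{t'-1}\eta_j\le\sqrt{2\Gamma_*},$$

the second bound by the Cauchy–Schwarz inequality. Lemma C.1 with $\ell=r_0$ shows that a hit by time $t'$ has probability at most $C_M\sqrt{\rho/r_0}$.

Suppose that $t'<T$. Let $I_t=1/\Gamma_t$, with $\Gamma_t$ from Lemma A.5, and let $L_A=2\|A\|$. The bound on $\sum\eta_j$ gives $I_{t'}\le2/\Gamma_*$. We have $I_{t+1}=I_t/(1-L_A\eta_t+\gamma_tI_t)$. As long as $L_A\eta_t$ and $\gamma_tI_t$ are at most $1/4$,

$$I_{t+1}-I_t\le\frac1T\Big(2L_Ag_tI_t-\frac{(g_tI_t)^2}2\Big)\le\frac{4L_A^2}T-\frac{\gamma_tI_t^2}4 .$$

Since $\gamma_t\le\iota^2$, induction shows that this condition persists. Therefore, for every schedule,

$$\max_{t\ge t'}I_t\le C/\Gamma_*,\qquad\sum_{t=t'}^{T-1}\gamma_tI_t^2\le C/\Gamma_* .$$

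Apply Lemma C.1 with $\ell=2\rho$, Lemma A.5, and the inequality $\eta_t/\rho\le\gamma_t/\rho^2+1/T$. A hit after $t'$ has probability at most

$$C\rho^4I_{t'}^2+C_M\sum_{t=t'}^{T-1}\Big(\frac{\gamma_t}{\rho^2}+\frac1T\Big)\rho^4I_t^2\le C_M\Big(\frac{\rho^2}{\Gamma_*}+\frac{\rho^4}{\Gamma_*^2}\Big)\le C_M\frac\rho{r_0}.\qquad∎$$

**Proof of Theorem 3.** By Lemma A.4, it suffices to prove the statement for the event

$$E_\epsilon=\Big\{\min_{n_0\le t\le\nu}|X_t-m_T|\le\epsilon\Big\}.$$

Fix $M,K\ge1$. Doob's inequality gives $\mathbb P(\max_{t\le T}|m_t|>M)\le CM^{-2}$. Let $t_j=T-\lfloor2^{-j}T\rfloor$. Choose $j_0\ge1$ with $K2^{-j_0/2}\le1$, and let $j_1>j_0$. Let $\sigma$ be the first $t\ge t_{j_0}$ such that

$$|m_t|>M\qquad\text{or}\qquad|X_t-m_t|\ge K\sqrt{1-t/T}.$$

*Step 1: the iterates separate from the target.* Since $H$ is not a multiple of $P$, the matrix $A$ is not a multiple of $I$. Choose a unit vector $e$ that is not an eigenvector of $A^{-\top}$. Then $|ge-A^{-\top}e|\ge c(1+g)$ for all $g\ge0$. The process $Z_t=\langle e,X_t-m_t\rangle$ satisfies

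$$Z_{t+1}-Z_t=-\frac{g_t}T\langle e,AX_t\rangle-\frac1{\sqrt T}\langle g_te-A^{-\top}e,\zeta_t\rangle .$$

For $t_{j_0}\le t<\sigma$ we have $|X_t|\le M+1$. This increment is then $O(\iota)$. Its conditional mean is at most $CMg_t/T$ in absolute value, and its conditional second moment is at least $c(1+g_t)^2/T$.

Fix $j_0\le j<j_1$ and put $Q_t=\cosh(\Lambda2^{j/2}Z_t)$. We use the inequality

$$\cosh(x+h)\ge\cosh x+h\sinh x+\tfrac14h^2\cosh x\qquad(|h|\le1/2).$$

If $\Lambda$ is a sufficiently large multiple of $M$, it gives $\mathbb E_tQ_{t+1}\ge(1+c\Lambda^22^j/T)Q_t$ for $t_j\le t<\sigma$. For these $t$ we also have $2^{j/2}|Z_t|\le K$. Moreover, $t_{j+1}-t_j\ge2^{-j}T/3$. Optional stopping yields, on $\{\sigma>t_j\}$,

$$1\le\mathbb P(\sigma\le t_{j+1}\mid\mathcal F_{t_j})\cosh(\Lambda K+1)+e^{-c\Lambda^2}\cosh(\Lambda K).$$

Choose $\Lambda=\Lambda(M,K)$ so that the last term is at most $1/2$. The conditional probability is then at least some $p_0=p_0(M,K)>0$, independent of $j$. Hence

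$$\mathbb P(\sigma>t_{j_1})\le(1-p_0)^{j_1-j_0}.$$

*Step 2: after separating, they rarely return.* Suppose that $\sigma\le t_{j_1}$ and $|m_\sigma|\le M$. Put $h=1-\sigma/T\ge2^{-j_1-1}$. By Chebyshev's inequality, $|m_T-m_\sigma|\le\sqrt{Kh}$ except with conditional probability $C/K$. In that case, for small $\epsilon$, an iterate within $\epsilon$ of $m_T$ is within $2\sqrt{Kh}$ of $m_\sigma$.

Apply Lemma C.2 with $\theta=m_\sigma$, $\rho=2\sqrt{Kh}$ and $r_0\ge K\sqrt h$. The conditional probability that $|X_t-m_T|\le\epsilon$ for some $t\in[\sigma,\nu]$ is at most $C_MK^{-1/4}$.

*Step 3: earlier iterates rarely meet the target.* Let $\mathcal N$ be a maximal $\epsilon$-separated subset of the ball of radius $M$. It has at most $C_M\epsilon^{-s}$ points. If $|m_T|\le M$ and $|X_t-m_T|\le\epsilon$, some $\theta\in\mathcal N$ satisfies $|m_T-\theta|\le\epsilon$ and $|X_t-\theta|\le2\epsilon$.

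By Esseen's inequality, as in Lemma A.5,

$$\mathbb P(|m_T-\theta|\le\epsilon\mid\mathcal F_{t_{j_1}})\le C2^{j_1s/2}\epsilon^s .$$

At most $C\epsilon^{-s/2}$ points of $\mathcal N$ lie within $\sqrt\epsilon$ of $X_{n_0}$. By Lemma C.2, each other point is approached within $2\epsilon$ by time $\nu$ with conditional probability at most $C_M\epsilon^{1/4}$. Whether this happens by time $t_{j_1}\wedge\nu$ is $\mathcal F_{t_{j_1}}$-measurable. Summing over $\mathcal N$, the times $t\le t_{j_1}$ contribute at most $C_M2^{j_1s/2}\epsilon^{1/4}$.

The three steps give, for small $\epsilon$,

$$\limsup_{T\to\infty}\mathbb P(E_\epsilon)\le CM^{-2}+(1-p_0)^{j_1-j_0}+C_MK^{-1/4}+C_M2^{j_1s/2}\epsilon^{1/4}.$$

Let $\epsilon\to0$, then $j_1\to\infty$, then $K\to\infty$, and finally $M\to\infty$. ∎

**Proof of Theorem 4.** Take $\theta=0$, $n=\lceil T/2\rceil$ and $\rho_*=G^{(s-4)/(2s-4)}$. Then $\rho_*\ge1$, $\rho_*=o(\sqrt G)$, and $\rho_*/\sqrt T$ is a constant multiple of $R_T$. By Lemma A.4, it suffices to compare $\min_{n\le t\le T}|X_t|$ with $\rho_*$.

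For the lower bound, apply Lemmas C.1 and A.5 with $\sigma=n_0$, $t'=n$ and $\ell=2\rho_*/K$. Since $\Gamma_t\ge cG$, the probability that the minimum is at most $\rho_*/K$ is bounded by

$$o(1)+C\Big(\frac{\ell^2}G\Big)^{s/2}\Big(1+\frac{G^2}{\ell^2}+G\Big)\le o(1)+CK^{2-s}.$$

For the upper bound, take the function $U_p$ of Lemma B.1 with $p=s-2+1/\log T$, constructed for radius one. Its drift is at least $cG^{1-p/2}$ for $r\ge1$. Define $\tau$ as in the proof of Theorem 1, with $\rho=K\rho_*$. Since $G^{1/\log T}$ is bounded, (B.6) gives

$$T^{-1}\mathbb E_n[\tau-n]\le C(K\rho_*)^{-p}G^{p/2-1}+CG^{-2}|X_n|^2\le CK^{2-s}+CG^{-2}|X_n|^2 .$$

The last term tends to zero in probability by Lemmas A.2 and A.4. Markov's inequality now shows that the minimum exceeds $K\rho_*$ with probability at most $CK^{2-s}+o(1)$. ∎
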